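# Sharp uniform convergence rates for the Kendall's τ function of non-Gaussian functional data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kendall functional principal component analysis replaces the covariance function by a Kendall's τ function $K$. Zhong, Liu, Li and Zhang (2021) stated that its sample version converges uniformly at rate $N^{-1/2}$ for smooth random curves. We show that this can fail, and we find sharp conditions under which it holds. Over all distributions, with no moment or symmetry assumption, the weakest sufficient modulus of continuity for the metric induced by $K$ is the Lipschitz one. Under it we prove an explicit finite-sample bound and a uniform central limit theorem. For symmetric scores in a regular basis, the threshold is an eigenvalue tail of order $(\log n)^{-2}$. We obtain the exact rates below both thresholds. We also determine the minimax uniform rate for every Hölder exponent in $(0,1]$ and attain it with one tuning-free estimator, which improves on the sample version by a power of $N$ at every exponent below one.

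## 1 Introduction

Samples of curves arise throughout the sciences, and functional principal component analysis (FPCA) is the usual first step in studying them. General accounts are given by Ramsay and Silverman (2005) and Hsing and Eubank (2015). Estimated kernels and components are read point by point, so their errors are naturally measured in the supremum norm.

For covariance-based FPCA this theory is well developed. Zhou, Wei and Yao (2025) bounded the uniform error of eigenfunctions with growing index. Berger and Holzmann (2024) found optimal uniform rates for the covariance function under synchronous sampling. Holzmann and Wilk (2026) transferred such rates, and weak convergence, to the eigenfunctions. These results assume at least four moments of the curves.

Sign-based methods avoid moments. Gervini (2008) studied spherical principal components, and Boente, Rodriguez and Sued (2019) derived their Hilbert space asymptotics. Zhong, Liu, Li and Zhang (2021) and Wang, Liu, Han and Di (2023) used signs of pairwise differences, extending the multivariate Kendall's τ matrix studied by Han and Liu (2018). Zhong et al. (2022) treated longitudinal data with a twice differentiable Kendall's τ function $K$. Chakraborty and Das (2026) gave Gaussian and bootstrap approximations for the Hilbert norm of general U-statistics.

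The closest statement to ours is Theorem 1 of Zhong et al. (2021). It asserts that, for smooth and fully observed curves, the sample Kendall's τ function satisfies

$$\sup_{s,t}|\widehat K(s,t)-K(s,t)|=O_p(N^{-1/2}).\tag{1}$$

Their argument gives this rate in $L^2$. Its last step bounds the supremum norm of a kernel by its $L^2$ norm, which is not valid. In fact $\widehat K$ can diverge in the supremum norm even when every curve is a trigonometric polynomial and $K$ is continuous.

In this paper we replace (1) by sharp results.

* For arbitrary distributions, Theorem 1 identifies exactly which concave moduli of continuity guarantee (1). It also strengthens (1) to a finite-sample inequality and a central limit theorem.
* For symmetric scores, which include independent skewed or heavy-tailed scores, Theorem 2 finds a much weaker sharp threshold.
* Theorem 3 gives the minimax rate and an estimator that attains it where $\widehat K$ does not.

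Theorem 4 draws the consequences for eigenfunctions.

Section 2 presents the estimators and the theorems. Section 3 works out examples, including those that prove sharpness. Section 4 discusses what remains open, and the Appendix contains the proofs.

## 2 Methodology

### 2.1 Kendall FPCA

Let $X$ be a random element of $L^2(\mathcal T)$, where $\mathcal T=[0,1]$, and let $\widetilde X$ be an independent copy. On both $\mathcal T$ and $\mathcal T^2$, we write $\|\cdot\|$ for the $L^2$ norm and $\|\cdot\|_\infty$ for the essential supremum. Put $(f\otimes g)(s,t)=f(s)g(t)$, and identify kernels with integral operators. With $0/0=0$, define

$$S=\frac{X-\widetilde X}{\|X-\widetilde X\|},\qquad K=E(S\otimes S).$$

Let $\lambda_1^\star\ge\lambda_2^\star\ge\cdots$ be the eigenvalues of $K$, with eigenfunctions $\phi_k$. The spectral gaps are $g_k=\min(\lambda_{k-1}^\star-\lambda_k^\star,\lambda_k^\star-\lambda_{k+1}^\star)$, where $\lambda_0^\star=\infty$.

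We say that $X$ has *symmetric scores* in an orthonormal sequence $(e_k)$ if $X-\widetilde X=\sum_k\eta_ke_k$ and the law of $(\eta_k)$ is invariant under coordinatewise sign changes. The next lemma relates $K$ to the covariance function $\Gamma$. Part (a) is the familiar symmetry argument; see Gervini (2008) and Wang et al. (2023).

**Lemma 1.**

(a) *Under symmetric scores, $K=\sum_k\nu_ke_k\otimes e_k$ with $\nu_k=E\langle S,e_k\rangle^2$. If $E\|X\|^2<\infty$, the $e_k$ are also eigenfunctions of $\Gamma$.*

(b) *If $X=\mu+\sum_k\xi_ke_k$ with independent $\xi_k$, the scores are symmetric. If four of the $\xi_k$ have bounded densities, then $\nu_k\le C\operatorname{var}(\xi_k)$ with $C$ independent of $k$.*

(c) *If $X=\mu+RG$, where $G$ is centered Gaussian and $R>0$ is independent of $G$, then the scores are symmetric and $K$ does not depend on the law of $R$.*

### 2.2 Estimation

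Given independent copies $X_1,\ldots,X_N$, put $S_{ij}=(X_i-X_j)/\|X_i-X_j\|$. The estimator of Zhong et al. (2021) is

$$\widehat K=\binom N2^{-1}\sum_{i<j}S_{ij}\otimes S_{ij}.$$

A curve of unit $L^2$ norm can still have a tall narrow peak. Our second estimator protects against such peaks by taking medians separately at each resolution.

Let $\Pi_j$ replace a function by its averages on the $2^j$ dyadic intervals of length $2^{-j}$. Put $Q_m=\Pi_{2^m}$ for $m\ge0$, and $Q_{-1}=0$. For $N\ge8$, let $m_N$ be the largest integer with $2^{m_N+3}\le N$. For each $m\le m_N$, form $B_m=2^{m+2}$ fixed disjoint groups of $\lfloor N/B_m\rfloor$ curves. Let $\widehat K_{m,b}$ be the sample Kendall's τ function of group $b$, and define

$$\check K(s,t)=\sum_{m=0}^{m_N}\operatorname*{median}_{b\le B_m}\big(Q_m\widehat K_{m,b}Q_m-Q_{m-1}\widehat K_{m,b}Q_{m-1}\big)(s,t).\tag{2}$$

The median is the average of the two middle values. The kernel $\check K$ is symmetric and has no tuning parameter. We write $\widehat\phi_k$ and $\check\phi_k$ for unit eigenfunctions belonging to the $k$th largest eigenvalues of $\widehat K$ and $\check K$, signed to have nonnegative inner product with $\phi_k$.

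Medians of U-statistics were studied by Joly and Lugosi (2016). The idea of summing robust estimates along a chain is taken from Bartl and Mendelson (2025). Their theorem assumes an $L^4$–$L^2$ norm equivalence, which is unavailable here because $S(t)$ may have no fourth moment.

### 2.3 Theoretical results

When $K$ is continuous, put

$$\rho^2(s,t)=K(s,s)-2K(s,t)+K(t,t).$$

For $0<H\le1$ and $L>0$, let $\mathcal P(H,L)$ consist of **all** laws of $X$ for which $K$ is continuous and

$$\rho(s,t)\le L|s-t|^H\qquad(s,t\in\mathcal T).$$

This condition concerns only the function being estimated. Every twice continuously differentiable $K$ satisfies it with $H=1$ and some $L$.

Constants $C$ depend only on the parameters of the class under discussion. We write $Z_N\gtrsim_p r_N$ if $\lim_{\epsilon\downarrow0}\liminf_NP(Z_N\ge\epsilon r_N)=1$.

**Theorem 1.**

(a) *For every law in $\mathcal P(1,L)$ and every $N\ge2$,*

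$$E\|\widehat K-K\|_\infty\le\frac{32(1+2L)}{\sqrt N}.$$

*Moreover, $\sqrt N(\widehat K-K)$ converges weakly in $C(\mathcal T^2)$ to a centered Gaussian process with the same covariance as $2E(S\otimes S\mid X)$.*

(b) *Let $\omega$ be concave and increasing on $[0,1]$, with $\omega(0)=0$ and $\omega(h)/h\to\infty$ as $h\downarrow0$. There is a law with continuous $K$ and $\rho(s,t)\le\omega(|s-t|)$ for which (1) fails.*

(c) *If $1/2<H<1$, then $E\|\widehat K-K\|_\infty\le CN^{-1+1/(2H)}$ on $\mathcal P(H,L)$. For every $0<H<1$, some fixed law in $\mathcal P(H,L)$ satisfies*

$$\|\widehat K-K\|_\infty\gtrsim_p N^{-1+1/(2H)}.$$

*In particular, $\widehat K$ can be inconsistent when $H\le1/2$.*

*The laws in (b) and (c) have symmetric scores, and all their curves are trigonometric polynomials.*

**Remark 1.** For concave $\omega$, the ratio $\omega(h)/h$ is monotone. Hence the bound $\rho(s,t)\le\omega(|s-t|)$ guarantees (1) if and only if $\omega(h)=O(h)$.

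Far less smoothness is needed when the scores are symmetric in a regular basis. For $\gamma>0$ and $M\ge10$, let $\mathcal S(\gamma,M)$ consist of the laws with symmetric scores in some $(e_k)$ such that

$$\|e_k\|_\infty\le M,\qquad |e_k(s)-e_k(t)|\le Mk^M|s-t|,\qquad\sum_{k>n}\nu_k\le\frac{M}{(\log_2n)^{\gamma}}\quad(n\ge2).$$

**Theorem 2.** *If $\gamma>1$, then on $\mathcal S(\gamma,M)$,*

$$E\|\widehat K-K\|_\infty\le C\big(N^{-1/2}+N^{-1+1/\gamma}\big).$$

*For every $0<\gamma<2$, some fixed law in this class satisfies $\|\widehat K-K\|_\infty\gtrsim_pN^{-1+1/\gamma}$. Thus (1) holds throughout $\mathcal S(\gamma,M)$ if and only if $\gamma\ge2$.*

We now return to arbitrary distributions and allow any estimator. Put

$$r_N(H)=\begin{cases}N^{-1/2},&1/2<H\le1,\\ N^{-1/2}\log N,&H=1/2,\\ (N^{-1}\log N)^{2H/(1+2H)},&0<H<1/2.\end{cases}$$

**Theorem 3.** *For every $0<H\le1$ and $L>0$, and all sufficiently large $N$,*

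$$C^{-1}r_N(H)\le\inf_{A}\sup_{\mathcal P(H,L)}E\|A-K\|_\infty\le\sup_{\mathcal P(H,L)}E\|\check K-K\|_\infty\le Cr_N(H),$$

*where the infimum is over all estimators $A$.*

So $\check K$ adapts to $H$ and $L$ without logarithmic loss. It restores the rate in (1) on the whole range $H>1/2$, and no estimator can do so uniformly over the class when $H\le1/2$.

**Theorem 4.** *Consider a law in $\mathcal P(H,L)$, and let $N\ge8$ and $x>0$. With probability at least $1-C/x$,*

$$\|\check\phi_k-\phi_k\|_\infty\le\frac{10(1+L)\,x}{\lambda_k^\star g_k\sqrt N}\quad\text{for all }k\text{ with }g_k\ge\frac{2x}{\sqrt N}.$$

*The same holds for $\widehat\phi_k$ if $H>1/2$. If $H\le1/2$, some law in $\mathcal P(H,L)$ has $g_1\ge1/2$ and $\|\widehat\phi_1-\phi_1\|_\infty=\infty$ almost surely for every $N\ge2$.*

**Remark 2.** Theorem 1(a) supplies the hypothesis of Theorem 3 of Holzmann and Wilk (2026). Hence $\sqrt N(\widehat\phi_k-\phi_k)$ has a Gaussian limit in $C(\mathcal T)$ whenever $H=1$ and $g_k>0$.

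## 3 Examples

**Case 1: common non-Gaussian models.** Suppose the scores are independent with finite variances, and four of them have bounded densities. By Lemma 1(b), a Hölder bound on the metric induced by a continuous $\Gamma$ passes to $\rho$. Eigenvalue tail bounds pass from $\Gamma$ to $K$ in the same way. Skewness and infinite fourth moments are allowed. By Lemma 1(c), Gaussian scale mixtures need no moments at all. For example, Theorem 2 proves (1) for every scale mixture of Brownian motion.

In the next two cases, $X=\zeta F$, where $\zeta$ is uniform on $[-2,-1]\cup[1,2]$ and independent of $F$. With probability at least $1/2$ we have $F\equiv1$, which we call level zero. Otherwise $F$ has a level $j\ge1$, has unit norm, and is orthogonal to the constants.

**Case 2: rare peaks.** For $j\ge1$ and $u\in G_j=\{0,2^{-j},\ldots,1-2^{-j}\}$, let $F$ take the level-$j$ value

$$f_{j,u}(t)=2^{(1-j)/2}\sum_{k=2^j}^{2^{j+1}-1}\cos\{2\pi k(t-u)\}$$

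with probability $p_{j,u}$. Summing roots of unity shows that these functions and $1$ are orthonormal, and that

$$f_{j,u}(v)^2=2^{j+1}\mathbf 1\{u=v\}\qquad(u,v\in G_j).\tag{3}$$

Two values of $F$ are equal or orthogonal. In either case, symmetry of $(\zeta,\widetilde\zeta)$ gives $E(S\otimes S\mid F,\widetilde F)=(F\otimes F+\widetilde F\otimes\widetilde F)/2$. Therefore $K=E(F\otimes F)$. The scores are symmetric in this orthonormal system.

Apply Bessel's inequality in the space of trigonometric polynomials with frequencies in $[2^j,2^{j+1})$. It gives

$$\sum_uf_{j,u}(t)^2\le2^{j+1},\qquad\sum_u\{f_{j,u}(s)-f_{j,u}(t)\}^2\le C2^j\min(1,4^j|s-t|^2).$$

Put $q_j=2^j\max_up_{j,u}$. If $\sum_jq_j<\infty$, then $K$ is continuous and, with an absolute constant,

$$\rho^2(s,t)\le C\sum_jq_j\min(1,4^j|s-t|^2).\tag{4}$$

In particular, for $H<1$ the law belongs to $\mathcal P(H,L)$ whenever $q_j\le2c4^{-jH}$ with $c=c(H,L)$ small enough.

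The choice $p_{j,u}=c8^{-j}j^{-2}$, with $c$ small, belongs to $\mathcal P(1,L)$. By (3), every Hölder seminorm of $S$ then has infinite fourth moment. So Theorem 1(a) also goes beyond the usual Jain–Marcus conditions (Holzmann and Wilk, 2026, Example 5) applied to $S$.

**Case 3: rare random cosine sums.** Put $d_j=2^{2^j}$, $I_0=\{1,2\}$, and $I_j=\{k:d_{j-1}<k\le d_j\}$ for $j\ge1$. Let $e_1=1$ and $e_k(t)=\sqrt2\cos\{\pi(k-1)t\}$ for $k\ge2$. Level $j\ge1$ has probability $c2^{-j\gamma}$, and at this level

$$F=|I_j|^{-1/2}\sum_{k\in I_j}\varepsilon_ke_k$$

with independent random signs. The scores are symmetric and are exchangeable within each $I_j$.

Given the two levels, $\sum_{k\in I_j}\langle S,e_k\rangle^2$ has mean $1$, $1/2$ or $0$ according as two, one or none of them equal $j$. Thus $\nu_k=c2^{-j\gamma}/|I_j|$ for $k\in I_j$, $j\ge1$. For small $c$ the law belongs to $\mathcal S(\gamma,M)$, and

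$$\rho^2(s,t)\le C\sum_l2^{-l\gamma}\min(1,d_l^2|s-t|^2).\tag{5}$$

**Case 4: a moving singularity.** Let $X(t)=\sigma Z+Y(t-U)$, where $Z$ is standard normal, $U$ is independent and uniform on $[0,1]$, and

$$Y(t)=-\log|2\sin\pi t|=\sum_{k\ge1}k^{-1}\cos(2\pi kt).$$

Recall that $\sum_kk^{-2}\sin^2(\pi kh)=\pi^2h(1-h)/2$ for $h\in[0,1]$. With $D=U-\widetilde U\bmod1$, this gives

$$\|X-\widetilde X\|^2=\sigma^2(Z-\widetilde Z)^2+\pi^2D(1-D).$$

Bounding the normal density by its maximum yields

$$E\|X-\widetilde X\|^{-2}\le(2\sigma\sqrt\pi)^{-1}E\{D(1-D)\}^{-1/2}\le1/\sigma.$$

The law is invariant under circular shifts, so $K(s,t)=\sum_{k\ge0}w_k\cos\{2\pi k(s-t)\}$. Here $w_k$ is the mean squared norm of the frequency-$k$ part of $S$. Hence $\sum_kw_k=1$ and $w_k\le2/(\sigma k^2)$ for $k\ge1$, which gives $\rho^2(s,t)\le4\pi^2|s-t|/\sigma$. For large $\sigma$, the law belongs to $\mathcal P(1/2,L)$, with $\phi_1\equiv1$ and $g_1\ge1/2$.

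## 4 Discussion

Normalizing differences in $L^2$ removes the effect of large amplitudes, but narrow peaks remain. Theorems 1 and 2 measure what these peaks cost the sample Kendall's τ function, and Theorem 3 shows how much of that cost is avoidable.

Our results concern fully observed curves, as does (1), and we have not carried out a numerical study. The finest partition in (2) is very large. If $H\ge H_0$ is known, the proof allows the sum to stop once $2^m\ge(\log_2N)/(2H_0)$, leaving a partition of polynomial size. Confidence bands based on $\check K$, and the corresponding thresholds on multidimensional domains, are left open.

## Appendix A. Proofs

For an even function $h$ of $S$, write

$$\mathbb U_Nh=\binom N2^{-1}\sum_{i<j}h(S_{ij})-Eh(S).$$

Let $n=\lfloor N/2\rfloor\ge N/3$. A U-statistic is an average, over permutations, of means over $n$ disjoint pairs (Hoeffding, 1963). Thus, for any norm $\|\cdot\|_*$ and independent copies $S^{(i)}$ of $S$,

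$$E\|\mathbb U_Nh\|_*\le E\Big\|\frac1n\sum_{i\le n}h(S^{(i)})-Eh(S)\Big\|_*.\tag{6}$$

The right side is at most $2E\|h(S)\|_*$. For a Hilbert norm it is also at most $\{E\|h(S)\|_*^2/n\}^{1/2}$.

**Proof of Lemma 1.** For $k\ne l$, changing the sign of $\eta_k$ shows that $E(\eta_k\eta_l/\sum_i\eta_i^2)=0$. It also gives $E\eta_k\eta_l=0$ when second moments exist. This proves (a).

In (b), the $\eta_k=\xi_k-\widetilde\xi_k$ are independent and symmetric. For each $k$, choose three of the four designated indices, say $a,b,c$, different from $k$. Then

$$\nu_k\le E\eta_k^2\cdot E(\eta_a^2+\eta_b^2+\eta_c^2)^{-1}.$$

The last expectation is finite because $|x|^{-2}$ is locally integrable in $\mathbb R^3$.

For (c), note that $X-\widetilde X$ has the law of $(R^2+\widetilde R^2)^{1/2}G$. ∎

**Lemma 2.** *On $\mathcal P(H,L)$ we have $K(t,t)\le(1+L)^2$. For $0\le i\le j$, $t\in\mathcal T$ and $x>0$,*

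$$E\{\Pi_jS(t)\}^2\le(1+L)^2,\qquad E\{\Pi_jS(t)-\Pi_iS(t)\}^2\le L^24^{-iH},\tag{7}$$

$$P\{|\Pi_jS(t)|>x\}\le Cx^{-2-4H}.\tag{8}$$

*If $H=1$, then $S$ belongs to the Sobolev space $W^{1,2}(\mathcal T)$ almost surely, and $E\|S'\|^2\le L^2$.*

**Proof.** Write $K(s,t)=\langle\kappa_s,\kappa_t\rangle$ in the reproducing kernel Hilbert space of $K$, so that $\|\kappa_s-\kappa_t\|=\rho(s,t)$. Mercer's theorem gives $\int\|\kappa_t\|^2dt=E\|S\|^2\le1$. Hence $\|\kappa_t\|\le1+L$ for all $t$.

For $f\in L^2$ we have $E\langle S,f\rangle^2=\|\int f(t)\kappa_t\,dt\|^2$. This proves (7), since both averages in its second inequality are taken inside one interval of length $2^{-i}$.

For (8) we may assume $x\ge2$. Choose $i$ with $2^{i/2}\le x/2<2^{(i+1)/2}$. Since $\|S\|\le1$, we have $|\Pi_lS(t)|\le2^{l/2}$ for all $l$. The probability is therefore zero if $j\le i$. Otherwise (7) bounds it by

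$$P\{|\Pi_jS(t)-\Pi_iS(t)|>x/2\}\le4L^24^{-iH}x^{-2}\le Cx^{-2-4H}.$$

If $H=1$, Mercer's theorem applied to the increments gives

$$E\int_0^{1-h}\{S(t+h)-S(t)\}^2dt=\int_0^{1-h}\rho^2(t,t+h)\,dt\le L^2h^2.$$

Take $h=1/r$ with $r\to\infty$. By Fatou's lemma, the lower limit of the squared $L^2$ norms of the difference quotients has expectation at most $L^2$. Whenever this lower limit is finite, weak compactness gives a weak derivative whose squared norm is no larger. ∎

The next lemma handles the endpoint $H=1$ without a logarithmic loss. For $f\in W^{1,2}(\mathcal T)$, put $V(f)=\|f\|^2+2\|f\|\|f'\|$.

**Lemma 3.** *Let $(f_i,h_i)$ be independent copies of a random pair $(f,h)$ in $W^{1,2}(\mathcal T)$ with $E\{V(f)V(h)\}<\infty$. Then*

$$E\Big\|\frac1n\sum_{i\le n}f_i\otimes h_i-E(f\otimes h)\Big\|_\infty\le18\Big[\frac{E\{V(f)V(h)\}}n\Big]^{1/2}.$$

**Proof.** Integrating $(f^2)'$ from a minimum point of $f^2$ gives $\|f\|_\infty^2\le V(f)$. For real $a,b$ we have $(a-b)^2\le2\big|a|a|-b|b|\big|$. Since $(f|f|)'=2|f|f'$, it follows that

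$$\{f(s)-f(t)\}^2\le4\int_s^t|ff'|\qquad(s\le t).\tag{9}$$

Fix the sample. Put $v=\sum_iV(f_i)V(h_i)$ and $Z=\sum_iz_if_i\otimes h_i$, with independent standard normal $z_i$. Define

$$a(s)=8\sum_iV(h_i)\int_0^s|f_if_i'|,\qquad b(t)=8\sum_iV(f_i)\int_0^t|h_ih_i'|.$$

Both functions take values in $[0,4v]$. By (9),

$$E\{Z(s,t)-Z(s',t')\}^2\le|a(s)-a(s')|+|b(t)-b(t')|.$$

The right side is the increment variance of $B_1(a(s))+B_2(b(t))$, where $B_1,B_2$ are independent Brownian motions. By the Sudakov–Fernique inequality (Adler and Taylor, 2007, Theorem 2.2.3), a centered Gaussian process with smaller increment variances has a smaller expected supremum. Thus $E\sup Z\le4(2v/\pi)^{1/2}$, and

$$E\|Z\|_\infty\le E|Z(0,0)|+2E\sup Z\le9(2v/\pi)^{1/2}.$$

By Jensen's inequality, replacing the $z_i$ by random signs multiplies this bound by at most $(\pi/2)^{1/2}$. Symmetrization now bounds the expectation in the lemma by $18E\sqrt v/n\le18(Ev)^{1/2}/n$. ∎

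**Proof of Theorem 1.**

*Part (a).* Lemma 2 gives $\{EV(S)^2\}^{1/2}\le1+2L$. The inequality follows from (6), Lemma 3 and $18\sqrt3<32$.

Let $T_r$ be the projection of $S$ on the span of $\cos(\pi kt)$, $0\le k\le r$, and put $R_r=S-T_r$. Integration by parts shows that $T_r'$ is a partial sum of the sine series of $S'$. Hence $V(T_r)\le V(S)$, $V(R_r)\le V(S)$ and $V(R_r)\to0$.

Since $S\otimes S-T_r\otimes T_r=R_r\otimes S+T_r\otimes R_r$, Lemma 3 and dominated convergence give

$$\sup_N\sqrt N\,E\|\mathbb U_N(S\otimes S-T_r\otimes T_r)\|_\infty\le64[E\{V(R_r)V(S)\}]^{1/2}\longrightarrow0.$$

For fixed $r$, the sequence $\sqrt N\,\mathbb U_N(T_r\otimes T_r)$ is tight in a finite-dimensional space. Therefore $\sqrt N(\widehat K-K)$ is tight in $C(\mathcal T^2)$. As $E\|S\|_\infty^4<\infty$, the central limit theorem for U-statistics (Hoeffding, 1948) identifies the finite-dimensional limits.

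*Upper bound in (c).* Put $\Delta_0=\Pi_0$ and $\Delta_j=\Pi_j-\Pi_{j-1}$. Then $\|\Delta_jS\|\le1$, and $E\|\Delta_jS\|^2\le C4^{-jH}$ by (7). For $l\le j$, the two bounds after (6) yield

$$E\|\mathbb U_N(\Delta_jS\otimes\Delta_lS)\|\le C2^{-jH}\min(2^{-lH},N^{-1/2}).$$

This kernel is constant on rectangles of area $2^{-j-l}$, so its supremum norm is at most $2^{(j+l)/2}$ times its $L^2$ norm. Summing first over $j\ge l$, and using $H>1/2$, we get

$$E\|\widehat K-K\|_\infty\le C\sum_{l\ge0}2^{l(1-H)}\min(2^{-lH},N^{-1/2})\le CN^{-1+1/(2H)}.$$

The last step splits the sum at $2^l=N^{1/(2H)}$.

*A lower bound for Cases 2 and 3.* With probability tending to one, at least $N/3$ curves have level zero. If $X_l$ is such a curve and $X_i=\zeta_iF_i$ has positive level, then

$$\{S_{il}(s)-S_{il}(t)\}^2=\frac{\zeta_i^2}{\zeta_i^2+\zeta_l^2}\{F_i(s)-F_i(t)\}^2\ge\frac15\{F_i(s)-F_i(t)\}^2.$$

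Every pair contributes a nonnegative term to $\widehat K(s,s)-2\widehat K(s,t)+\widehat K(t,t)$. Keeping only the pairs just described gives, simultaneously for all such $i$ and all $s,t$,

$$4\|\widehat K-K\|_\infty\ge\frac{2\{F_i(s)-F_i(t)\}^2}{15N}-\rho^2(s,t).\tag{10}$$

Also, if level $j$ has probability $c2^{-j\alpha}$ and $J$ is the highest level in the sample, then for fixed $\delta>0$ and large $N$,

$$P(2^J\le\delta N^{1/\alpha})\le\exp\{-c(2\delta)^{-\alpha}\}.\tag{11}$$

To see this, consider the first level $j$ with $2^j>\delta N^{1/\alpha}$.

*Lower bound in (c).* Take Case 2 with $p_{j,u}=c2^{-j(1+2H)}$, so that $\alpha=2H$. Apply (10) to a curve $\zeta_if_{J,u}$ of the highest level, with $s=u$ and $t=u+2^{-J}$. By (3) and periodicity,

$$4\|\widehat K-K\|_\infty\ge\frac{2^{J+2}}{15N}-L^24^{-JH}.$$

On the event $2^J>\delta N^{1/(2H)}$, the first term is at least a constant multiple of $\delta N^{-1+1/(2H)}$. The second is at most $L^2\delta^{-2H}/N$, which is of smaller order. Now use (11) and let $\delta\downarrow0$.

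*Part (b).* Fix a small $c>0$. Choose increasing integers $j_r\ge2r$ such that

$$q_{j_r}:=c2^{-r}\omega(2^{-j_r})^2\ge r^34^{-j_r}.$$

In Case 2, spread probability $q_{j_r}$ equally over level $j_r$, and use no other positive level. Concavity and monotonicity give $\omega(\delta)\min(1,h/\delta)\le\omega(h)$. Hence (4) yields $\rho(s,t)\le\omega(|s-t|)$.

Take $N=\lceil r/q_{j_r}\rceil$. Level $j_r$ occurs in the sample with probability tending to one as $r\to\infty$. Furthermore, $N\omega(2^{-j_r})^2\le2r2^r/c=o(2^{j_r})$. By (10), with probability tending to one,

$$\sqrt N\|\widehat K-K\|_\infty\ge\frac{2^{j_r}}{30\sqrt N}\ge\frac r{30\sqrt2}.$$

Thus (1) fails. ∎

**Proof of Theorem 2.**

*Upper bound.* In law, $S=\sum_k\varepsilon_ka_ke_k$, where $\sum_ka_k^2\le1$ and the independent signs $\varepsilon_k$ are independent of $a=(a_k)$. Using the index blocks of Case 3, put

$$W_m=\sum_{k\in I_m}\varepsilon_ka_ke_k,\qquad T_m=\sum_{l\le m}W_l,\qquad\theta_m=\sum_{k\in I_m}a_k^2,$$

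and $T_{-1}=0$. Then $\theta_m\le1$ and $E\theta_m\le C2^{-m\gamma}$.

By Cauchy–Schwarz, a kernel $A$ in the span of $\{e_k\otimes e_l:k,l\le d_m\}$ is Lipschitz in each variable with constant $M^2d_m^{M+1}\|A\|\le M^2d_m^{M+1}\|A\|_\infty$. Hence $\|A\|_\infty$ is at most twice the maximum of $|A|$ on a fixed grid of at most $\exp(C2^m)$ points. The same holds for functions of one variable.

Given $a$, the variables $W_m(t)$ and $T_m(t)$ are sub-Gaussian with variance proxies $M^2\theta_m$ and $M^2$. The sub-Gaussian maximal inequality on the grid gives

$$E(\|W_m\|_\infty^2\mid a)\le C2^m\theta_m,\qquad E(\|T_m\|_\infty^2\mid a)\le C2^m.\tag{12}$$

Choose $r$ with $2^r\le N^{1/\gamma}<2^{r+1}$. Put $R=S-T_r$ and $h_m=W_m\otimes T_m+T_{m-1}\otimes W_m$. Then

$$S\otimes S=\sum_{m\le r}h_m+R\otimes R+\sum_{m>r}(T_r\otimes W_m+W_m\otimes T_r).$$

We bound the three parts using (6).

First, the Khintchine and Cauchy–Schwarz inequalities give $E|h_m(s,t)|^p\le p!\,C^pE\theta_m$ for all integers $p\ge2$. Under this moment bound, Bernstein's inequality bounds the expected maximum of $D$ absolute centered sample means by

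$$C\big[\{E\theta_m\log(2D)/n\}^{1/2}+\log(2D)/n\big];$$

see Boucheron, Lugosi and Massart (2013, Theorem 2.10 and Corollary 2.6). Since $\gamma>1$,

$$\sum_{m\le r}E\|\mathbb U_Nh_m\|_\infty\le C\sum_{m\le r}\Big(\frac{2^{m(1-\gamma)/2}}{\sqrt N}+\frac{2^m}N\Big)\le C\big(N^{-1/2}+N^{-1+1/\gamma}\big).$$

Second, Minkowski's inequality and (12) give

$$E\|\mathbb U_N(R\otimes R)\|_\infty\le2E\|R\|_\infty^2\le C\Big(\sum_{m>r}2^{m(1-\gamma)/2}\Big)^2\le CN^{-1+1/\gamma}.$$

Third, let $m>r$ and condition on everything except the signs in block $I_m$. The mean $n^{-1}\sum_iT_r^{(i)}(s)W_m^{(i)}(t)$ is then centered and sub-Gaussian, with variance proxy $M^2n^{-2}\sum_i\|T_r^{(i)}\|_\infty^2\theta_m^{(i)}$. The grid bound and (12) give

$$\sum_{m>r}E\|\mathbb U_N(T_r\otimes W_m)\|_\infty\le C\sum_{m>r}\Big(\frac{2^r2^{m(1-\gamma)}}N\Big)^{1/2}\le CN^{-1+1/\gamma}.$$

The transposed terms obey the same bound. This proves the upper bound.

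*Lower bound.* Take Case 3. Salem and Zygmund (1954) proved that, almost surely,

$$\liminf_{d\to\infty}\,(d\log d)^{-1/2}\max_x\Big|\sum_{k\le d}\varepsilon_k\cos kx\Big|\ge c_0$$

for an absolute constant $c_0>0$. Removing the first $\sqrt d$ terms changes the sum by at most $\sqrt d$. Hence there is $c_1>0$ such that, with probability tending to one as $j\to\infty$, a level-$j$ function has $|F(s)|\ge c_12^{j/2}$ at some point $s$.

Take an interval in $\mathcal T$ of length $d_j^{-1/4}$ containing $s$. Termwise integration bounds the absolute value of the average of $F$ there by $Cd_j^{-1/4}\log d_j\le C$. So the interval contains a point $t$ with $|F(t)|\le C$. For large $j$ this gives

$$\{F(s)-F(t)\}^2\ge c_1^22^j/4.$$

Splitting (5) at $l=j-4$ gives

$$\rho^2(s,t)\le C(d_j^{-3/8}+2^{-j\gamma})\le C2^{-j\gamma}.$$

Condition on the levels in the sample, and apply (10) to the first curve of the highest level $J$. On the event $2^J>\delta N^{1/\gamma}$, and outside an event of vanishing probability,

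$$4\|\widehat K-K\|_\infty\ge\frac{c_1^2\delta}{30}N^{-1+1/\gamma}-\frac{C\delta^{-\gamma}}N.$$

Inequality (11) with $\alpha=\gamma$ completes the proof. ∎

The following form of the median-of-means argument covers pointwise medians of functions. Taking constant functions covers scalar medians.

**Lemma 4.** *Let $B$ be a positive multiple of four. For each $d\le D$, let $Z_{1d},\ldots,Z_{Bd}$ be independent random elements of $L^2(\mathcal T)$ with $E\|Z_{bd}\|\le v$. Then*

$$E\max_{d\le D}\big\|\operatorname*{median}_bZ_{bd}\big\|\le16\sqrt3\,D^{4/B}v.$$

**Proof.** Let $y_d$ be the $(B/4)$th largest of the norms $\|Z_{bd}\|$. Discard $B/4$ indices with the largest norms. At each point, at least $B/2$ of all the values, and hence at least $B/4$ of those retained, are no smaller than the median in absolute value. Therefore

$$\big\|\operatorname*{median}_bZ_{bd}\big\|^2\le\frac4B\sum_{b\text{ retained}}\|Z_{bd}\|^2\le3y_d^2.$$

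By independence,

$$Ey_d^{B/4}\le\sum_{|I|=B/4}\prod_{b\in I}E\|Z_{bd}\|\le2^Bv^{B/4}.$$

Thus $E\max_dy_d\le(D2^Bv^{B/4})^{4/B}=16D^{4/B}v$. ∎

**Proof of Theorem 3.**

*Upper bound.* Put $\delta_m=Q_mS-Q_{m-1}S$ and $\epsilon_m=2^{-H2^{m-1}}$. At level $m$, the estimator (2) takes medians of U-statistics with kernel

$$\psi_m=Q_mS\otimes\delta_m+\delta_m\otimes Q_{m-1}S.\tag{13}$$

By (7) and (8), uniformly in $m,s,t$ and $y>0$,

$$E\delta_m(t)^2\le C\epsilon_m^2,\qquad E|\psi_m(s,t)|\le C\epsilon_m,\qquad P\{|\psi_m(s,t)|>y\}\le Cy^{-1-2H}.\tag{14}$$

Let $v_m$ be the supremum over $(s,t)$ of the mean absolute error of one group's U-statistic. These statistics are constant on $D=4^{2^m}$ squares, and $D^{4/B_m}=4$. By Lemma 4, the expected uniform error at level $m$ is at most $Cv_m$.

The targets $E\psi_m$ sum to $Q_{m_N}KQ_{m_N}$. The representation $K(s,t)=\langle\kappa_s,\kappa_t\rangle$ and the inequality $2^{m_N}>N/16$ give

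$$\|Q_{m_N}KQ_{m_N}-K\|_\infty\le2L(1+L)2^{-HN/16}\le C/N.\tag{15}$$

It remains to bound $\sum_mv_m$. Each group contains $n_m\ge N2^{-m-4}$ disjoint pairs, with $n_m\ge1$.

If $H>1/2$, then (14) bounds a moment of $\psi_m(s,t)$ of some order above two. Interpolation with the first moment gives $E\psi_m(s,t)^2\le C\epsilon_m^{2\beta}$ for some $\beta=\beta(H)>0$. By (6),

$$\sum_mv_m\le CN^{-1/2}\sum_m2^{m/2}\epsilon_m^\beta\le CN^{-1/2}.$$

If $H\le1/2$, truncation in (6) gives, for every $\tau>0$,

$$v_m\le\sup_{s,t}\Big[\big\{E\psi_m^2\mathbf 1(|\psi_m|\le\tau)/n_m\big\}^{1/2}+2E|\psi_m|\mathbf 1(|\psi_m|>\tau)\Big].$$

Take $\tau=n_m^{1/(1+2H)}$ and integrate the tail bound in (14). This yields

$$v_m\le\begin{cases}C(2^m/N)^{2H/(1+2H)},&H<1/2,\\ C(2^m\log N/N)^{1/2},&H=1/2.\end{cases}$$

The sum over levels with $2^m\le(2/H)\log_2N$ is at most $Cr_N(H)$. For the other levels, use $v_m\le C\epsilon_m$; their sum is at most $C/N$.

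*Lower bound for $H>1/2$.* Put $e(t)=\sqrt2\cos\pi t$, $u_\theta=\cos\theta+e\sin\theta$ and $w_\theta=-\sin\theta+e\cos\theta$. Let $X=Z_1u_\theta+\sigma Z_2w_\theta$ with independent standard normal $Z_1,Z_2$. Then

$$K_\theta=\lambda u_\theta\otimes u_\theta+(1-\lambda)w_\theta\otimes w_\theta,\qquad\lambda=E\frac{Z_1^2}{Z_1^2+\sigma^2Z_2^2},$$

and $\rho^2(s,t)\le2\pi^2(\sin^2\theta+1-\lambda)|s-t|^2$.

Fix $\sigma>0$ so small that $\lambda\ge3/4$ and these laws lie in $\mathcal P(1,L)\subset\mathcal P(H,L)$ for all small $\theta$. The Kullback–Leibler divergence between the samples at $\theta$ and $0$ is $O(N\theta^2)$. On the other hand,

$$\|K_\theta-K_0\|_\infty\ge\|K_\theta-K_0\|=\sqrt2(2\lambda-1)|\sin\theta|.$$

Le Cam's two-point bound with $\theta=N^{-1/2}$ proves the claim (Tsybakov, 2009, Theorem 2.2).

*Lower bound for $H\le1/2$.* We use this consequence of Tsybakov (2009, Theorem 2.5). Suppose $D\ge2$, the targets of $D+1$ laws are pairwise at least $\Delta$ apart, and every sample law has divergence at most $(\log D)/10$ from the first. Then the minimax risk is at least an absolute constant times $\Delta$.

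Let $P_*$ be Case 2 with $p_{j,u}=p_j=c2^{-j(1+2H)}$. Let $\mathcal J$ be a finite set of levels with least element $J\ge1$. For $u\in G_J$, obtain $P_u$ by adding $\delta2^{-j}$ to $p_{j,u}$ for every $j\in\mathcal J$, taking this mass from level zero. Provided $\delta2^{-j}\le p_j$ on $\mathcal J$, all these laws belong to $\mathcal P(H,L)$.

By (3), for distinct $u,v\in G_J$,

$$K_u(u,u)-K_v(u,u)=2\delta|\mathcal J|,\qquad K_u(u,u)-K_*(u,u)\ge\delta|\mathcal J|.$$

Bounding the divergence by the $\chi^2$ distance between the laws of $F$ gives

$$\operatorname{KL}(P_u^N,P_*^N)\le N\Big\{\sum_{j\in\mathcal J}\frac{\delta^24^{-j}}{p_j}+2\Big(\sum_{j\in\mathcal J}\delta2^{-j}\Big)^2\Big\}\le CN\delta^2\sum_{j\in\mathcal J}2^{-j(1-2H)}.$$

For a small constant $b\le c$, make the following choices.

* If $H<1/2$, take $\mathcal J=\{J\}$, $2^J\asymp(N/\log N)^{1/(1+2H)}$ and $\delta=b4^{-JH}$.
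* If $H=1/2$, take $\mathcal J=\{J,\ldots,2J\}$, $J=\lfloor(\log_2N)/4\rfloor$ and $\delta=bN^{-1/2}$.

In both cases $\delta2^{-j}\le p_j$ on $\mathcal J$. The divergence is at most $Cb^2J$, which is below $(\log2^J)/10$ for small $b$. The separation $\delta|\mathcal J|$ has order $r_N(H)$. ∎

**Proof of Theorem 4.** Put $\|A\|_{2,\infty}=\operatorname{ess\,sup}_t\|A(\cdot,t)\|$. We first bound the kernel errors in this norm.

If $H>1/2$, then (6) and (7) give

$$E\|\widehat K-K\|_{2,\infty}\le\sum_j2^{j/2}E\|\mathbb U_N(S\otimes\Delta_jS)\|\le CN^{-1/2}\sum_j2^{j(1/2-H)}\le CN^{-1/2}.$$

For $\check K$ and any $H>0$, equation (13) gives

$$E\|\psi_m(\cdot,t)\|^2\le2E\delta_m(t)^2+2E\big[\|\delta_m\|^2\{Q_{m-1}S(t)\}^2\big].$$

By (8), $E|Q_{m-1}S(t)|^{2+2H}\le C$. Since $\|\delta_m\|\le1$, Hölder's inequality bounds the last expectation by $C(E\|\delta_m\|^2)^{H/(1+H)}$. Hence

$$E\|\psi_m(\cdot,t)\|^2\le C\epsilon_m^{2H/(1+H)}.$$

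Apply Lemma 4 to the group errors as functions of $s$, with $t$ ranging over the $2^{2^m}$ cells. Together with (6) and (15), this gives

$$E\|\check K-K\|_{2,\infty}\le CN^{-1/2}\sum_m2^{m/2}\epsilon_m^{H/(1+H)}+C/N\le CN^{-1/2}.$$

We pass to eigenfunctions as in Holzmann and Wilk (2026, Section 2.2), keeping the mixed norm. Let $A$ be either estimator, with $k$th eigenpair $(\ell,f)$, and suppose $\eta=\|A-K\|_{2,\infty}\le g_k/2$. The operator norm of $A-K$ is at most $\eta$. By Weyl's inequality, $|\ell-\lambda_k^\star|\le\eta$, so $\ell\ge\lambda_k^\star/2$.

Since $\|(K-\ell)f\|\le\eta$, the component of $f$ orthogonal to $\phi_k$ has norm at most $2\eta/g_k$. With our sign convention, $\|f-\phi_k\|\le2\sqrt2\eta/g_k$.

Next, $K(s,t)^2\le K(s,s)K(t,t)$ and Lemma 2 give $\|K\|_{2,\infty}\le1+L$. In particular, $\|\phi_k\|_\infty\le(1+L)/\lambda_k^\star$. Insert these bounds in the identity

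$$\ell(f-\phi_k)=(A-K)f+K(f-\phi_k)+(\lambda_k^\star-\ell)\phi_k.$$

Using $g_k\le\lambda_k^\star\le1$, we obtain

$$\|f-\phi_k\|_\infty\le\frac{(4+4\sqrt2)(1+L)\eta}{\lambda_k^\star g_k}\le\frac{10(1+L)\eta}{\lambda_k^\star g_k}.$$

By Markov's inequality, $\eta\le x/\sqrt N$ with probability at least $1-C/x$. This proves the upper bounds simultaneously in $k$.

Finally, the law in Case 4 belongs to $\mathcal P(H,L)$ for every $H\le1/2$. The function $\widehat\phi_1$ lies in the range of $\widehat K$, so it is a nontrivial linear combination of $X_1,\ldots,X_N$. Their logarithmic singularities are almost surely at distinct points and cannot cancel. Thus $\widehat\phi_1$ is essentially unbounded, whereas $\phi_1\equiv1$. ∎
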